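# Safe Learning of Monitoring Policies with Smooth State-Dependent Parameters: Minimax Rates and a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** A remote patient monitoring service learns safely if it never applies ordinary monitoring where the unknown optimal policy requires intensive monitoring. We determine when this is possible, and at what cost, when costs and move probabilities are unknown $\beta$-Hölder functions of a $d$-dimensional health state. We assume that the possible moves are known and that entry states have a density bounded above and below. We also assume that the saving from ordinary monitoring increases with health and changes sign between two known levels.

The answer depends on a known bound $\rho$ on the *carry-over*, the largest effect of one decision on the discounted time later spent in a set of states. Suppose $\rho<1$ for $d=1$, or $\rho<1/2$ for $d\ge2$. Then the minimax regret over $T$ patients, with failure probability $1/T$, has order $T(\ln T/T)^{\beta/(2\beta+d+1)}$. This is the classical nonparametric exponent for dimension $d+1$. For discount factors of at least $1/2$, both thresholds are exact: at or above them, the minimax regret of safe learning is linear. If health changes by at most $\sigma$ per period, no carry-over bound is needed, at an extra cost of $T\sigma^\beta$ up to a logarithmic factor.

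## I. Introduction

A Remote Patient Monitoring (RPM) service must decide which patients need intensive attention. Chandak, Thapa, Bambos and Scheinker modeled this decision as a Markov Decision Process (MDP). They obtained threshold policies for a single health measurement [2] and observed switching surfaces for several [3].

Tamizholi et al. [1] learn the threshold while the service operates. Their safety requirement is that the deployed threshold never fall below the optimal one, although the latter is unknown. They meet it in a model with four unknown constants, given a correctly biased prior and a monotonicity assumption. They leave open the case of state-dependent parameters, and suggest smoothness as a possible remedy for the curse of dimensionality.

State dependence creates two difficulties. First, ordinary monitoring cannot be tried in a state until it is known to be optimal there, so every advance rests on extrapolation. Second, the optimal action in a state depends on the savings available in later states. Some of those states have never received ordinary monitoring and lie beyond the range of extrapolation.

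We quantify both difficulties under Assumptions 1 and 2 below. The first adds one to the dimension in the classical exponent. The second produces a phase transition in the worst case. Below an explicit carry-over threshold it affects only constants. At the threshold, for discount factors of at least $1/2$, it can stop every safe learner permanently. Without the safety requirement, the exponent for dimension $d$ is attainable at every carry-over.

Growing a certified region by smoothness is the idea of SafeOpt [4] and its relatives [5], [6], and our algorithm uses it. In those works, and in constrained reinforcement learning [7], safety compares a directly sampled quantity with a known level. Here it is the sign of the *optimal* advantage function, which the deployed policy does not sample.

The closest rates we know are those for one-dimensional Lipschitz bandits with monotone action sequences, where small steps raise the regret to $T^{3/4}$ [8], [9]. Our exponent is also $3/4$ when $d=\beta=1$. The unconstrained exponent $(\beta+d)/(2\beta+d)$ comes from nonparametric contextual bandits [10], [11]. Saligrama [12] studies the information available to a safe controller before it must commit. Our lower bounds also count such information, using the standard change of measure [13]. To our knowledge, the general rate and the two thresholds are new.

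## II. The State-Dependent Monitoring Model

A **health state** is a point $x=(h,z)$ of $X=[0,1]\times[0,1]^{d-1}$. The coordinate $h$ is an overall health score, and $z$ describes the patient's profile. Distances are in the sup norm. We write
$$(h,z)\prec(h',z')\quad\text{if}\quad h'-h>\|z'-z\|.$$
For $d=1$ this is the usual order. In general, given measurements $y_1,\dots,y_d$, one may take $h$ to be their mean and $z_k=(d-1)(y_k-h)$. Then $x\prec x'$ implies that every measurement is higher in $x'$.

### A. Markov Decision Process

There are two exits: a critical state with known cost $C_c\ge1$, and discharge with cost zero. There are $N\ge 2$ known **moves**, which are Markov kernels $\Gamma_1,\dots,\Gamma_N$ from $X$ to $X$ and the exits.

In each period the service chooses ordinary or intensive monitoring, $a\in\{o,i\}$. It observes a cost in $[0,1]$ with mean $C_a(x)$, and a move index that equals $k$ with probability $\lambda_{a,k}(x)$. The next state has law $\Gamma_k(x,\cdot)$. In [1] the moves are one step up and one step down, and the parameters are constant. Our costs may include non-critical adverse events, so we do not require $C_o\le C_i$.

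Costs are discounted by $\gamma\in(0,1)$. We read $1-\gamma$ as the probability of leaving the program in each period, so stays are finite. Patients are served one after another.

**Assumption 1.**

a) Each $C_a$ and $\lambda_{a,k}$ is $(\beta,L)$-Hölder. That is, its value at $y$ is within $L\|y-x\|^\beta$ of its Taylor polynomial of degree $\lceil\beta\rceil-1$ at $x$.

b) Entry states are independent, with a law $\nu$ whose density lies in $[\nu_0,1/\nu_0]$.

The constants $\beta,L>0$ and $\nu_0\in(0,1]$ are known.

### B. Optimal Monitoring Control

Let $V^*$ and $Q^*$ be the optimal value and action-value functions. All values lie in $[0,v]$, where $v=C_c+1/(1-\gamma)$. The **saving** from ordinary monitoring is
$$A(x)=Q^*(x,i)-Q^*(x,o).$$

**Assumption 2.**

a) If $x\prec y$, then $A(x)\le A(y)$.

b) $A\le0$ on $\{h<1/4\}$, and $A\ge0$ on $\{h\ge3/4\}$.

Part a) is the property through which threshold optimality is proved in [2]. Part b) corresponds to the assumption $h_{\rm low}\le h^\star\le h_{\rm high}$ of [1].

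For a Borel set $G\subseteq X$, the policy $\pi_G$ uses ordinary monitoring on $G$ and intensive monitoring elsewhere. Write $V^G$ and $Q^G$ for its value functions, and put $A^G(x)=Q^G(x,i)-Q^G(x,o)$. We call $G$ an *upper set* if $x\in G$ and $x\prec y$ imply $y\in G$. Upper sets describe threshold and switching-surface policies.

Let $P_o$, $P_i$ and $P_G$ be the transition kernels restricted to $X$, and let $R_G=\sum_{t\ge0}\gamma^tP_G^t$. The **carry-over** of a model is
$$\sup_{x,\;G,\;u:X\to[0,1]}\big|\gamma(P_i-P_o)R_Gu(x)\big|.$$
If the two actions' transition laws are always within total variation distance $\tau$, the carry-over is at most $\gamma\tau/(1-\gamma)$.

The **reach** of a model is the largest distance covered by a move that does not exit. The walk of [1], rescaled to $[0,1]$, has reach $1/H$.

## III. Learning the Unknown Model

A learner may use all past observations and may randomize. It is **$\delta$-safe** on a class if, in every model of the class, with probability at least $1-\delta$ it never applies $o$ at a state with $A<0$. If $\pi_t$ is its policy for patient $t$ given the earlier records, its regret is
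$$\mathrm{Reg}_T=\sum_{t=1}^T\int(V^{\pi_t}-V^*)\,d\nu .$$

Put $\rho_1=1$, and $\rho_d=1/2$ for $d\ge2$. We treat two cases:

- **(a)** The carry-over is at most a known $\rho<\rho_d$. The moves are arbitrary.
- **(b)** The reach is at most a known $\sigma\in[0,1]$. The carry-over is arbitrary.

Positive constants $c,K$, with or without subscripts, depend only on $d,\beta,L,\gamma,C_c,N,\nu_0$, and on $\rho$ in case (a). Those without subscripts may change from line to line.

For a power of two $r\le1/8$, divide $X$ into half-open cubic cells of side $r$, closed along the upper faces of $X$. Let $Q(x)$ be the cell containing $x$, and let $e_1$ be the unit vector in the $h$ direction. Define
$$Q^+(x)=\begin{cases}Q(x),&h\ge3/4,\\ Q(x)+2re_1,&h<3/4,\end{cases}\qquad
Q^-(x)=\begin{cases}Q(x),&h<1/4,\\ Q(x)-2re_1,&h\ge1/4.\end{cases}$$
Ordinary parameters at $x$ will be extrapolated from $Q^+(x)$, and intensive parameters from $Q^-(x)$.

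---

**Algorithm 1: Safe Advancement of the Switching Surface**

**Initialization:** $G=\{h\ge3/4\}$, $M=v$ and $w=1/2$. Set $\theta=\rho/\rho_d$ in case (a), and $\theta=0$ in case (b).

**For each phase:**

1. Set $\varepsilon=(1-\theta)M/4$. Let $r$ be the largest power of two not exceeding $\min\{1/8,c_0\varepsilon^{1/\beta}\}$, and let $n=\lceil K_0\varepsilon^{-2}r^{-d}\ln(1/(\delta r))\rceil$.
2. In case (b), set $k=\lceil\ln(2v/\varepsilon)/(1-\gamma)\rceil$. If $k\sigma>r$, deploy $\pi_G$ forever.
3. Repeat for $\lceil w/(2r)\rceil+1$ epochs:
   - **Service and estimation.** Deploy $\pi_G$ for $n$ patients. In each cell contained in $G$ or in $X\setminus G$, fit polynomials of degree $\lceil\beta\rceil-1$ by least squares to these patients' first-period costs and move indicators.
   - **Certification.** Test every point of the frontier $F=\{x\notin G: h\ge1/4,\ Q^+(x)\subseteq G\}$.
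   - **Update.** Add to $G$ each accepted point $x$ and all $y\succ x$.
4. Set $M\leftarrow(1+\theta)M/2$.

---

Fitted costs are clipped to $[0,1]$, and fitted probabilities are projected onto the simplex. The test computes a number $\hat A(x)$ in the estimated model:

| Case | Definition of $\hat A(x)$ | Accept if |
|---|---|---|
| (a), $d\ge2$ | plug-in value of $A^G(x)$ | $\hat A(x)>\rho M+\varepsilon$ |
| (a), $d=1$ | plug-in value of $A^{[x,1]}(x)$ | $\hat A(x)>\varepsilon$ |
| (b) | saving at $x$ in the $k$-period problem | $\hat A(x)>\varepsilon$ |

In case (a), the parameters at each state $y$ come from $Q^\pm(y)$. In case (b), the polynomials of $Q^\pm(x)$ are used at all states within distance $r$ of $x$.

The number $M$ bounds the savings still hidden outside $G$. In case (a) with $d\ge2$, those savings can bias the test by $\rho M$. This bias enters twice, once in the safety buffer and once in the estimate that must exceed it. A phase therefore reduces $M$ when $2\rho<1$. In dimension one, no hidden saving exceeds the saving at the point being tested, and $\rho<1$ suffices.

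**Theorem 1.** *Suppose that Assumptions 1 and 2 hold, together with (a) or (b), and let $\delta\le1/2$. For suitable $c_0$ and $K_0$, the following holds with probability at least $1-\delta$ for all patients $t$ simultaneously. The deployed set $G_t$ is an upper set contained in $\{A\ge0\}$. In case (a),*
$$\sup_x\big(V^{G_t}-V^*\big)(x)\le K\left(\frac{\ln(t/\delta)}{t}\right)^{\beta/(2\beta+d+1)} .$$
*In case (b), the same bound holds with the additional term $K(\sigma\ln(2/\sigma))^\beta$, read as zero if $\sigma=0$.*

*Proof.* See Appendix I.

Case (b) also holds on a lattice of spacing $1/H\le\sigma$, with entry probabilities within factors $\nu_0^{\pm1}$ of uniform. The algorithm then also stops refining once $r<K/H$. For $d=1$, this covers the walk of [1] with state-dependent parameters satisfying our assumptions.

### A. Safety Considerations

Both the extra dimension and the restrictions (a) and (b) are caused by safety.

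**Proposition 1.** *Under Assumptions 1 and 2 alone, and for $\delta\le1/2$, a learner that is not required to be safe can achieve, with probability at least $1-\delta$ and for all $T$,*
$$\mathrm{Reg}_T\le KT\big(\ln(T/\delta)/T\big)^{\beta/(2\beta+d)}.$$

*Proof.* See Appendix I.

We use this bound only for comparison and do not claim that it is optimal. Its learner samples all undecided cells at once, whereas a safe learner must cross them one layer at a time.

## IV. Performance Limits

We first show that the extra dimension is unavoidable. For $d\ge2$ this is not immediate. A learner could advance without evidence at a randomly chosen part of the surface, and each fixed local hazard would be hit only rarely. The proof uses a random switching surface to rule out such strategies.

**Theorem 2.** *Let $\delta\le1/100$ and $T\ge K\ln(1/\delta)$. There is a family of models with common moves, satisfying Assumptions 1 and 2 and having zero carry-over and zero reach, with the following property. In one of these models, every learner that is $\delta$-safe on the family has, with probability at least $2/5$,*
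$$\mathrm{Reg}_T\ge cT\big(\ln(1/\delta)/T\big)^{\beta/(2\beta+d+1)} .$$

*Proof.* See Appendix II.

In these models, intensive monitoring costs more and never increases the probability of a critical event. Only that probability under ordinary monitoring is unknown.

The next theorem shows that the restrictions in Theorem 1 are needed.

**Theorem 3.** *Let $\gamma\ge1/2$, $\delta\le1/100$ and $T\ge K$. Each case below is realized by two models with common moves that satisfy Assumption 1. Every learner that is $\delta$-safe on both incurs the stated regret in the first model, with probability at least $9/10$.*

*(i) Assumption 2 holds, the carry-over is at most $\rho_d$, and $\mathrm{Reg}_T\ge cT$.*

*(ii) Assumption 2 holds, the reach is at most a given $\sigma\in(0,1]$, and $\mathrm{Reg}_T\ge c\sigma^\beta T$.*

*(iii) Carry-over and reach are zero, Assumption 2b) holds, a threshold policy is optimal, and $\mathrm{Reg}_T\ge cT$. Here Assumption 2a) is not imposed.*

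*Proof.* See Appendix III.

Part (iii) shows that threshold optimality cannot replace monotonicity of the saving.

Let $R^*(T)$ be the minimax expected regret of $(1/T)$-safe learners, in the worst case over the known moves. Summing the bound of Theorem 1 and applying Theorems 2 and 3 gives our main conclusion. The failure event adds at most $v$ to the expectation.

**Corollary 1.** *Let $\gamma\ge1/2$ and $T\ge K$. Over the models that satisfy Assumptions 1 and 2 and have carry-over at most $\rho$,*
$$R^*(T)\asymp\begin{cases}T(\ln T/T)^{\beta/(2\beta+d+1)},&\rho<\rho_d,\\ T,&\rho\ge\rho_d.\end{cases}$$
*If the reach is instead bounded by $\sigma\in(0,1]$, then $R^*(T)$ has order*
$$T(\ln T/T)^{\beta/(2\beta+d+1)}+T\sigma^\beta,$$
*up to a factor $\ln^\beta(2/\sigma)$ in the second term.*

The extra dimension comes from crossing a wide band of small savings. It shrinks when that band is thin.

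**Assumption 3.** There are known $\alpha\in(0,1]$ and $B\ge1$ such that:

a) For every $s>0$, if $A(h,z)>0$ and $h+Bs^\alpha\le h'<3/4$, then $A(h',z)>s$.

b) For every $G$, the measure $\nu R_G$ has density at most $B$.

**Theorem 4.** *Suppose that Assumptions 1–3 and (a) hold, and put $D=2\beta+d+(1-\alpha\beta)^+$. Constants may now also depend on $\alpha$ and $B$. For $\delta\le1/2$, Algorithm 1 with $w=\min\{1/2,BM^\alpha\}$ in each phase is $\delta$-safe, and with probability at least $1-\delta$,*
$$\mathrm{Reg}_T\le KT\big(\ln(T/\delta)/T\big)^{\beta(1+\alpha)/D}\quad\text{for all }T.$$
*If $\alpha\beta<1$ and $B$ is sufficiently large, Theorem 2 holds within this class with exponent $\beta(1+\alpha)/D$.*

*Proof.* See Appendices I and II.

## V. Conclusions and Extensions

Under Assumptions 1 and 2, smoothness permits safe learning at the classical exponent for one more dimension, provided the carry-over is below an explicit threshold. For $\gamma\ge1/2$ that threshold is exact, and it halves as soon as health has a second coordinate. Short moves remove the carry-over restriction, down to a resolution set by their length. The deployed policies are deterministic switching surfaces that move in one direction only.

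Our bounds count patients and not computation. Their constants depend on $\gamma$ and $C_c$, so they do not address regimes in which the horizon or the critical cost grows with the number of health levels.

The models that attain the threshold $1/2$ do not have intensive monitoring improve health in the stochastic order. Whether that additional structure raises the threshold remains open.

## Appendix I. Safety and Convergence Guarantees

We prove Theorem 1 and the upper bound of Theorem 4 together. For Theorem 1, set $\alpha=0$ and $D=2\beta+d+1$; Assumption 3 is then not used. We bound the bias from hidden savings, then the estimation error, and finally the duration of a phase.

The first lemma rests on the performance difference identity [14]. Write $A^+$ and $A^-$ for the positive and negative parts of $A$.

**Lemma 1.** *Let $\Delta_G=A^+\mathbf 1_{X\setminus G}+A^-\mathbf 1_G$. Then $V^G-V^*=R_G\Delta_G$. If the carry-over is at most $\rho$, then $|A^G-A|\le\rho\sup\Delta_G$ everywhere.*

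*Proof.* We have $Q^*(x,\pi_G(x))-V^*(x)=\Delta_G(x)$. Hence
$$V^G-V^*=\Delta_G+\gamma P_G(V^G-V^*),$$
which gives the first claim. The second follows from $A^G-A=\gamma(P_i-P_o)(V^G-V^*)$. ∎

The next lemma is a standard local polynomial estimate [15].

**Lemma 2.** *Suppose that $n$ patients follow a fixed policy that uses action $a$ with probability at least $1/2$ throughout a cell $Q$. Let $\Lambda\ge1$ and $nr^d\ge K\Lambda$. With probability at least $1-Ke^{-\Lambda}$, each polynomial fitted for $a$ in $Q$ has error at most*
$$K\Big(r^\beta+\sqrt{\Lambda/(nr^d)}\Big)$$
*at all states within distance $4r$ of $Q$.*

*Proof.* Each statement below fails with probability at most $Ke^{-\Lambda}$.

By a Chernoff bound, the number $n'$ of patients who enter $Q$ and receive $a$ is at least $\nu_0nr^d/4$. Rescale $Q$ to the unit cube. Given $n'$, their entry states are independent with density at least $\nu_0^2/2$.

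Let $p(x)$ be the vector of rescaled monomials of degree less than $\beta$. Its population Gram matrix has least eigenvalue at least $2c$. On a lattice with $rH\ge K$, the same holds by comparing Riemann sums with integrals. Hoeffding's inequality, applied entrywise, shows that the empirical Gram matrix has least eigenvalue at least $c$.

Let $Y$ be a response, and let $f_0$ be the Taylor polynomial of its mean at a point of $Q$. The bias of $f_0$ on $Q$ is at most $Lr^\beta$. A second application of Hoeffding's inequality gives
$$\Big\|\frac1{n'}\sum_{l}p(X_l)\big(Y_l-f_0(X_l)\big)\Big\|\le K\Big(r^\beta+\sqrt{\Lambda/n'}\Big).$$
By the normal equations, the fitted coefficients differ from those of $f_0$ by the same order. Within distance $4r$ of $Q$, the vector $p$ is bounded and the Taylor error is at most $L(5r)^\beta$. ∎

**Lemma 3.** *The set $G$ is always an upper set with $\{h\ge3/4\}\subseteq G\subseteq\{h\ge1/4\}$. For suitable $c_0$ and $K_0$, with probability at least $1-\delta$, every computed $\hat A(x)$ is within $\varepsilon$ of its target. The targets of the three tests are $A^G(x)$, $A^{[x,1]}(x)$ and $A(x)$, respectively.*

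*Proof.* The first claim follows from the update rule and the transitivity of $\prec$.

Every point of a cell precedes every point of its translate by $2re_1$. Consequently, $Q^+(y)\subseteq G$ for $y\in G\cup F$, and $Q^-(y)\cap G=\emptyset$ for $y\notin G$. Ordinary estimates are therefore available on $G\cup F$, and intensive estimates on $X\setminus G$.

These estimates suffice to compute $A^G(x)$ for $x\in F$. If $d=1$, then $[x,1]\subseteq G\cup F$ and $[0,x]\cap G=\emptyset$, so they also suffice for $A^{[x,1]}(x)$. In case (b), the $k$-period problem uses only states within distance $k\sigma\le r$ of $x$. Its true saving differs from $A(x)$ by at most $\gamma^kv\le\varepsilon/2$.

Suppose that all parameters used have error at most $e$. A Bellman update of a function with values in $[0,v]$ then has error at most $(1+Nv)e$. By contraction, each plug-in saving has error at most
$$2(1+Nv)e/(1-\gamma).\tag{1}$$

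Apply Lemma 2 in each epoch, conditionally on the past, with $\Lambda=K_1\ln(1/(\delta r))$. A phase has at most $1/r$ epochs and $r^{-d}$ cells. Its failure probability is thus at most $Kr^{-d-1}(\delta r)^{K_1}$. The values of $r$ decay geometrically over the phases, so these probabilities sum to at most $\delta$ for large $K_1$.

Clipping and projection increase errors by at most a constant factor. Taking $c_0$ small and $K_0$ large makes (1) at most $\varepsilon/2$. ∎

**Lemma 4.** *On the event of Lemma 3, at all times*
$$A\ge0\ \text{on }G,\qquad A\le M\ \text{on }X\setminus G.\tag{2}$$

*Proof.* Property (2) holds initially. Assume that it holds at the start of an epoch, and put $M'=(1+\theta)M/2$. We claim that for $x\in F$,
$$A(x)>M'\ \Longrightarrow\ x\text{ is accepted}\ \Longrightarrow\ A(x)>0.\tag{3}$$

*Case (a), $d\ge2$.* By (2), $\sup\Delta_G\le M$. Lemmas 1 and 3 give $|\hat A(x)-A(x)|\le\rho M+\varepsilon$. Since $2(\rho M+\varepsilon)=M'$, (3) follows.

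*Case (a), $d=1$.* Monotonicity gives $\sup\Delta_{[x,1]}\le|A(x)|$. By Lemma 1,
$$|A^{[x,1]}(x)-A(x)|\le\rho|A(x)|.$$
Acceptance implies $A^{[x,1]}(x)>0$, and hence $A(x)>0$ because $\rho<1$. Conversely, $A(x)>M'\ge M/2$ implies $A^{[x,1]}(x)>(1-\rho)M/2=2\varepsilon$, so $x$ is accepted.

*Case (b).* Here $|\hat A(x)-A(x)|\le\varepsilon=M'/2$, which gives (3).

By (3) and Assumption 2a), every epoch preserves (2). It remains to show that $\{A>M'\}\subseteq G$ when the phase ends.

Take $x$ outside $G$ at the start of the phase, with $A(x)>M'$. Then $1/4\le h<3/4$. Put $Q_l=Q(x)+2lre_1$, and let $l^*\ge1$ be the first index for which $Q_l\subseteq G$ at the start of the phase. One of these cells lies in $X\cap\{h\ge3/4\}$, so $l^*\le1/(4r)$.

Under Assumption 3a), suppose that $2(l-1)r\ge BM^\alpha$ and that $Q_{l-1}$ lies below $h=3/4$. The point $x+2(l-1)re_1$ then has saving greater than $M$. It belongs to $G$ by (2), and so $Q_l\subseteq G$. Thus, for either choice of $w$,
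$$l^*\le\lceil w/(2r)\rceil+1.$$

All points of $Q_1,\dots,Q_{l^*}$ succeed $x$, so their savings exceed $M'$. Once $Q_l\subseteq G$, the remaining points of $Q_{l-1}$ belong to $F$. By (3), the cells $Q_{l^*-1},\dots,Q_1$, and then $x$ itself, are in $G$ after successive epochs. This takes at most $l^*$ epochs. ∎

*Proof of Theorem 1 and the upper bound of Theorem 4.* Work on the event of Lemma 3. Safety follows from (2).

Since $\varepsilon\asymp M$ and $r\asymp M^{1/\beta}$, a phase uses at most
$$KM^{-2-d/\beta}\big(1+M^{\alpha-1/\beta}\big)\ln\frac1{\delta r}\le KM^{-D/\beta}\ln\frac1{\delta r}$$
patients. These bounds grow geometrically. A patient $t$ served in an epoch of this phase therefore satisfies $t\le KM^{-D/\beta}\ln(1/(\delta r))$.

The preceding phase, if there is one, used at least $c/r$ patients. Hence $\ln(1/(\delta r))\le K\ln(t/\delta)$, and
$$M\le K\big(\ln(t/\delta)/t\big)^{\beta/D}.\tag{4}$$

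If refinement stops in case (b), then $\varepsilon^{1/\beta}\le K\sigma\ln(2v/\varepsilon)$. Either $\varepsilon\le\sigma^\beta$, or the logarithm is at most $K\ln(2/\sigma)$. In both cases $M\le K(\sigma\ln(2/\sigma))^\beta$. The lattice stopping rule gives $M\le K\sigma^\beta$.

Lemma 1 and (2) give $V^G-V^*\le M/(1-\gamma)$. This proves Theorem 1.

Under Assumption 3, the function $\Delta_G$ is supported on $\{0<A\le M,\ h<3/4\}$, which has volume at most $BM^\alpha$. Thus $\nu R_G\Delta_G\le B^2M^{1+\alpha}$. Since $\beta(1+\alpha)<D$, substituting (4) and summing over $t$ gives the bound of Theorem 4. ∎

*Proof of Proposition 1.* We use action elimination [16]. Maintain an upper set $G$ on which $A\ge0$, a disjoint lower set $I$ on which $A\le0$, and a bound $|A|\le M$ elsewhere. Start with $G=\{h\ge3/4\}$, $I=\{h<1/4\}$ and $M=v$. Use $o$ on $G$, use $i$ on $I$, and toss a fair coin elsewhere. The regret per patient is at most $M/(1-\gamma)$.

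Run one epoch with $\varepsilon=M/4$, and with $r$ and $n$ as in Algorithm 1. For $x\notin I$, the cell $Q^+(x)$ avoids $I$. For $x\notin G$, the cell $Q^-(x)$ avoids $G$. Lemma 2 therefore estimates the parameters of every action still in use.

Restricting the MDP to these actions does not change $V^*$. By (1), solving the estimated restricted MDP gives $|\hat A-A|\le M/4$ outside $G\cup I$.

Add the points with $\hat A>M/4$, and their successors, to $G$. Add those with $\hat A<-M/4$, and their predecessors, to $I$. We may then halve $M$. With one epoch per phase, the preceding union bound and counting argument give (4) with $D=2\beta+d$. ∎

## Appendix II. The Extra Dimension Is Necessary

We prove Theorem 2, for which $\alpha=0$, and the lower bound of Theorem 4. Throughout, $\alpha\beta<1$ and $D=2\beta+d+1-\alpha\beta$.

**Lemma 5.** *Let $W\subseteq\{A\ge a\}$, where $a>0$. Suppose that, with probability at least $p$, none of the first $T$ patients both enters in $W$ and receives $o$ in the first period. Then $\mathrm{Reg}_T\ge a(T\nu(W)-3)$ with probability at least $p-e^{-3}$.*

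*Proof.* Let $q_t$ be the conditional probability, given the earlier records, that patient $t$ does both. Counting only first-period losses gives $\mathrm{Reg}_T\ge a\sum_{t\le T}(\nu(W)-q_t)$.

Since $(1-q)e^q\le1$, the process
$$\mathbf 1\{\text{no patient up to }t\text{ does both}\}\,e^{q_1+\dots+q_t}$$
is a supermartingale. By Markov's inequality, the probability that no patient does both while $\sum_{t\le T}q_t>3$ is at most $e^{-3}$. ∎

### A. The Models

Let $\nu$ be uniform, and let the moves be the two exits, so that every stay lasts one period. Carry-over and reach are zero, and Assumption 3b) holds.

Given a function $A$ with $|A|\le\gamma/4$, take deterministic costs $C_o=0$ and $C_i=\gamma/4$. Let the probability of the critical exit be
$$\frac12-\frac1{4C_c}\ \text{ under }i,\qquad \frac12-\frac{A(x)}{\gamma C_c}\ \text{ under }o.\tag{5}$$
The saving in this model is exactly $A$.

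Fix a small power of two $r$ and a small constant $c_1$. Put
$$\varepsilon=c_1r^\beta,\qquad m=\lfloor r^{\alpha\beta-1}/8\rfloor,\qquad h_1=\tfrac12+(m+3)r\le\tfrac34 .$$
The *level* of a cell $Q$ is the integer $|Q|$ such that its lower edge is at $h=1/2+|Q|r$. A cell is *eligible* if $|Q|<m$.

For a set $\omega$ of eligible cells and $z\in\mathbb R^{d-1}$, define
$$\tilde g_\omega(z)=\max\Big\{\tfrac12,\ \sup_{(h',z')\in\bigcup\omega}\big(h'+2r-\|z-z'\|\big)\Big\}.$$
Let $g_\omega$ be its convolution with a fixed smooth probability density, rescaled to be supported in the ball of radius $r$. For $d=1$, both are the same constant. Then $g_\omega$ is $1$-Lipschitz, $|g_\omega-\tilde g_\omega|\le r$, and $1/2\le g_\omega\le h_1-r$.

Fix a smooth, odd, nondecreasing function $\psi$ with $\psi=1$ on $[1,\infty)$ and $\psi(t)\ge t$ on $[0,1]$. The model indexed by $\omega$ is (5) with
$$A_\omega(h,z)=\varepsilon\,\psi\Big(\frac{h-g_\omega(z)}r\Big)+c_1\big((h-h_1)^+\big)^{1/\alpha}.$$
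The last term is omitted when $\alpha=0$.

*Assumption 1.* In the coordinates $x/r$, each derivative of the factor $\psi(\cdot)$ is bounded uniformly in $r$ and $\omega$. The first term is therefore $(\beta,Kc_1)$-Hölder. So is the second, because $1/\alpha>\beta$. A small $c_1$ gives Assumption 1 and $|A_\omega|\le\gamma/4$.

*Assumption 2.* This follows from the Lipschitz property and the range of $g_\omega$.

*Assumption 3a).* Let $\alpha>0$ and $B\ge2c_1^{-\alpha}$. Suppose that $A_\omega(h,z)>0$, so that $h>g_\omega(z)$, and let $h'\ge h+Bs^\alpha$.

- If $s<\varepsilon$, then $Bs^\alpha\ge r^{\alpha\beta}(s/\varepsilon)^\alpha\ge rs/\varepsilon$. The first term at $(h',z)$ therefore exceeds $s$.
- If $s\ge\varepsilon$, then $h_1-1/2\le r^{\alpha\beta}\le(s/c_1)^\alpha$. Hence $h'-h_1\ge(s/c_1)^\alpha$, and $A_\omega(h',z)\ge\varepsilon+s$.

Two further properties will be used. First, $g_\omega(z)\ge h+r$ on $\bigcup\omega$, so
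$$A_\omega=-\varepsilon\quad\text{on every cell of }\omega.\tag{6}$$

Second, suppose that $A_\omega(h,z)\ne A_\emptyset(h,z)$. Then $g_\omega(z)>\max\{1/2,h-r\}$, so some $(h',z')\in\bigcup\omega$ satisfies $\|z-z'\|<h'-h+4r$. If the cell of $(h',z')$ lies $l$ levels above that of $(h,z)$, then $l\ge-5$. For each $l$ there are at most $(2l+12)^{d-1}$ such cells.

For an integer $j\in[m/4,m/2]$, let $\mu_j$ include each eligible cell in $\omega$ independently, with probability $\min\{1,2^{j-|Q|}\}$. Summing over $l$ gives
$$\mu_j\{\omega:A_\omega(x)\ne A_\emptyset(x)\}\le K\,2^{j-|Q(x)|}.\tag{7}$$

### B. Proof

Fix a learner that is $\delta$-safe on all these models. Let $X_t$ and $a_t$ be the entry state and action of patient $t$. Let $S_t$ be the set of cells in which one of the first $t$ patients received $o$. Define
$$\Phi_t=\sum_{Q\in S_t}2^{-|Q|},\qquad t_j=\min\{t:\Phi_t\ge2^{-j}\}.$$

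Let $W=\{1/2+r\le h<1/2+mr/4\}$, on which $A_\emptyset=\varepsilon$. Let $E$ be the event that one of the first $T$ patients receives $o$ in $W$. Suppose that $\mathbb P_\emptyset(E)\ge1/2$. We show that $T$ must then be large.

*Step 1: each $j$ requires information.* Fix an integer $j\in[m/4,m/2]$. On $E$ we have $t_j\le T$. For small $r$, the ineligible cells have total weight at most $r^{-d}2^{-m}\le2^{-j-1}$.

Whenever $t_j\le T$, the inclusion probabilities of the eligible cells in $S_{t_j}$ therefore sum to at least $1/2$. An independent $\omega\sim\mu_j$ meets $S_{t_j}$ with probability at least $1-e^{-1/2}\ge0.39$. The events $U_\omega=\{t_j\le T,\ S_{t_j}\cap\omega\ne\emptyset\}$ thus satisfy
$$\int\mathbb P_\emptyset(U_\omega)\,d\mu_j\ge0.195 .$$
On the other hand, (6) and safety give $\mathbb P_\omega(U_\omega)\le\delta$.

The event $U_\omega$ is decided before the outcome of patient $t_j$ is seen. An earlier outcome contributes relative entropy only if $a_t=o$ and $A_\omega(X_t)\ne A_\emptyset(X_t)$. It then contributes at most $K\varepsilon^2$. The chain rule and data processing give
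$$\mathbb P_\emptyset(U_\omega)\ln\frac1\delta-\ln2\le K\varepsilon^2\,\mathbb E_\emptyset\sum_{t\le T,\ t<t_j}\mathbf 1\{a_t=o,\ A_\omega(X_t)\ne A_\emptyset(X_t)\}.$$
Average over $\omega$, and use (7) and $\delta\le1/100$. This yields
$$0.04\ln\frac1\delta\le K\varepsilon^2\,\mathbb E_\emptyset\sum_{t\le T,\ t<t_j}\mathbf 1\{a_t=o\}\,2^{j-|Q(X_t)|}.\tag{8}$$

*Step 2: the total information is limited.* In (8), the terms with $Q(X_t)\notin S_{t-1}$ sum to less than one, by the definition of $t_j$. Every other term is at most
$$\mathbf 1\{2^j\Phi_{t-1}<1\}\,\mathbf 1\{Q(X_t)\in S_{t-1}\}\,2^{j-|Q(X_t)|}.$$
Given the first $t-1$ records, this has mean $r^d\,2^j\Phi_{t-1}\mathbf 1\{2^j\Phi_{t-1}<1\}$. Summed over $j$, these means form a geometric series with total at most $2r^d$.

Let $J\asymp m$ be the number of values of $j$. Summing (8) over them gives
$$0.04\,J\ln(1/\delta)\le K\varepsilon^2\big(J+2Tr^d\big).$$
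For small $r$, it follows that
$$T\ge c\,m\,\varepsilon^{-2}r^{-d}\ln(1/\delta)\ge c_2r^{-D}\ln(1/\delta).$$

*Step 3: choice of scale.* Let $r$ be the largest power of two with $T<c_2r^{-D}\ln(1/\delta)$. Then $r\asymp(\ln(1/\delta)/T)^{1/D}$, which is small when $T\ge K\ln(1/\delta)$. Step 2 now forces $\mathbb P_\emptyset(E)<1/2$.

We have $\nu(W)\ge cr^{\alpha\beta}$, and $T\nu(W)\ge6$ for small $r$. By Lemma 5, in the model $\omega=\emptyset$,
$$\mathrm{Reg}_T\ge cTr^{\beta(1+\alpha)}$$
with probability at least $1/2-e^{-3}>2/5$. This proves both lower bounds. ∎

## Appendix III. Proof of Theorem 3

We construct pairs of models that agree wherever both permit ordinary monitoring. The entry law is uniform throughout.

**Lemma 6.** *Suppose that two models differ only in the observations produced by $o$ outside $Z=\{A_1\ge0\}\cap\{A_2\ge0\}$. In either model, a learner that is $\delta$-safe on both ever applies $o$ outside $Z$ with probability at most $2\delta$.*

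*Proof.* Let $U_k$ be the event that the learner does so, and that the first such state has $A_k<0$. The two laws agree up to and including the choice of that action. Hence $U_k$ has the same probability in both models, and safety in model $k$ bounds it by $\delta$. The event in the lemma is $U_1\cup U_2$. ∎

Fix a smooth, odd, nondecreasing function $\varphi$ that equals one on $[1/8,\infty)$ and vanishes only at zero. Choose it so that all its derivatives vanish at zero. Then $\varphi^+$ and $|\varphi|$ are smooth. Fix also a smooth $\chi:\mathbb R\to[0,1]$ with $\chi(-1)=0$ and $\chi=1$ on $[0,\infty)$.

Each of the following configurations specifies two functions, two target states and a number $\rho_*$.

*Configuration 1* (any $d$, and $0<\sigma\le1$). Take $\rho_*=1$ and
$$\varphi_1=\varphi\big(2h-\tfrac58\big),\qquad \varphi_2=\varphi\big((h-\tfrac12)/\sigma\big).$$
The targets from $(h,z)$ are $y_1=(1/2-\sigma/8,\,z)$ and $y_2=(1/2+\sigma/8,\,z)$.

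*Configuration 2* ($d\ge2$). Take $\rho_*=1/2$ and
$$\varphi_1=\varphi\big(h-\tfrac12+\tfrac14(z_1-\tfrac12)\big),\qquad \varphi_2=\varphi\big(h-\tfrac12-\tfrac14(z_1-\tfrac12)\big).$$
The targets are $y_1=(1/2,1,0,\dots,0)$ and $y_2=(1/2,0,\dots,0)$.

In both configurations, each $\varphi_k$ is nondecreasing for $\prec$. It equals $-1$ for $h\le1/4$ and $1$ for $h\ge3/4$. Put
$$b_k=\varphi_k^+(y_1)-\varphi_k^+(y_2),\qquad f=\chi(\varphi_1)\chi(\varphi_2)\big(\varphi_1^+-\varphi_2^+\big).$$
Then $(b_1,b_2)=(0,-1)$ in Configuration 1, and $(b_1,b_2)=(1,-1)$ in Configuration 2. In both,
$$\rho_*(b_1-b_2)=1.\tag{9}$$
The function $f$ is smooth, satisfies $|f|\le1$, and vanishes at the targets.

Let $\tau=\rho_*(1-\gamma)/\gamma$, which is at most one because $\gamma\ge1/2$. The two models have the same dynamics:

- If $f(x)=0$, the patient stays at $x$ under both actions.
- Otherwise the patient moves to $y_1$ or $y_2$. The probability of $y_1$ is $(1+\tau f(x))/2$ under $o$, and $(1-\tau f(x))/2$ under $i$.

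Take these two kernels as the known moves, so that the move probabilities are constant. The carry-over is at most $\gamma\tau/(1-\gamma)=\rho_*$. In Configuration 1, $f$ vanishes unless $|h-1/2|<\sigma/8$, so the reach is at most $\sigma$.

Model $k$ has the deterministic costs
$$C_i=\tfrac12,\qquad C_o=\tfrac12-s\big(\varphi_k-\rho_*b_kf\big).$$
Assumption 1 holds with $s=c\sigma^\beta$ in Configuration 1, and with $s=c$ in Configuration 2.

The targets are absorbing, so
$$V_k^*(y_l)=\frac{1/2-s\varphi_k^+(y_l)}{1-\gamma}.$$
At every state it follows that
$$A_k=s\big(\varphi_k-\rho_*b_kf\big)-\gamma\tau f\big(V_k^*(y_1)-V_k^*(y_2)\big)=s\varphi_k .$$
Both models therefore satisfy Assumption 2.

On $Z=\{\varphi_1\ge0,\ \varphi_2\ge0\}$ we have $f=\varphi_1-\varphi_2$. By (9), the two ordinary costs agree there, so Lemma 6 applies.

The set $W=\{\varphi_1>1/2,\ \varphi_2<0\}$ is disjoint from $Z$. It contains $\{3/8\le h<1/2\}$ in Configuration 1, and a neighborhood of $y_1$ in Configuration 2. Thus $\nu(W)\ge c$. Lemmas 5 and 6 give, in model 1,
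$$\mathrm{Reg}_T\ge\tfrac s2(cT-3)$$
with probability at least $1-2\delta-e^{-3}>9/10$.

Configuration 1 proves (ii), and with $\sigma=1$ it proves (i) for $d=1$. Configuration 2 proves (i) for $d\ge2$.

For (iii), take $\varphi_1$ and $\varphi_2$ from Configuration 1 with $\sigma=1$. Use the one-period models (5) with
$$A_1=s\varphi_1|\varphi_2|,\qquad A_2=s\varphi_2,$$
where $s$ is a small constant. Both satisfy Assumptions 1 and 2b), and the thresholds $5/16$ and $1/2$ are respectively optimal. The models agree on $Z=\{h\ge1/2\}$, while $A_1\ge s/2$ near $h=3/8$. Lemmas 5 and 6 again give linear regret. ∎
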